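\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\bf A Threshold for Null Controllability under Time-Dependent Potentials for a Parabolic Equation with a Log-Periodic Interior Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study null controllability of $\partial_t-\Div(w\nabla\,\cdot)+V$ in dimension $N\ge2$. Here $w=|x|^\alpha e^{p(\log|x|)}$, $0\le\alpha<2$, $p$ is smooth and periodic, and the control acts on an open set away from the origin. Let $\beta$ be the mean of $(\alpha+p'-2)_+$. The equation is null controllable for every bounded real potential that is independent of time. If $\alpha+\beta<2$, this remains true for time-dependent potentials. If $\alpha+\beta>2$, an arbitrarily small smooth real potential destroys null controllability in every time. Hence no Carleman estimate that absorbs bounded potentials can hold, although $w/|x|^\alpha$ may be uniformly as close to $1$ as we wish. For $0<\beta<2-\alpha$, the infimum of the exponents $\gamma$ for which the cost is at most $\exp(CT^{-\gamma})$ for each bounded real potential is $(2-\alpha+\beta)/(2-\alpha-\beta)$. Controllability in the case $\alpha+\beta=2$ is left open.
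\end{abstract}

\section{Introduction}

This paper concerns the controlled equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-\Div(w\nabla\varphi)+V(x,t)\varphi=\chi_\omega f,&\text{in }Q=\Omega\times(0,T),\\
\varphi=0,&\text{on }\partial\Omega\times(0,T),\\
\varphi(0)=\varphi_0,&\text{in }\Omega.
\end{cases}
\end{equation}
Throughout, $N\ge2$, $\Omega\subset\R^N$ is a bounded $C^3$ domain containing $0$, and $\omega\subset\Omega$ is a nonempty open set with $\dist(0,\omega)>0$. The potential $V\in L^\infty(\Omega\times\R)$ is real, $\varphi_0\in L^2(\Omega)$, and $f\in L^2(Q)$. The diffusion is
\begin{equation}\label{w}
w(x)=|x|^\alpha e^{p(\log|x|)},\qquad 0\le\alpha<2,\qquad p\in C^\infty(\R;\R)\text{ of period }L.
\end{equation}
Thus $w$ is radial and satisfies the homogeneity relation $w(e^Lx)=e^{\alpha L}w(x)$. Set
\begin{equation}\label{beta}
\beta=\frac1L\int_0^L\big(\alpha+p'(s)-2\big)_+\,ds,\qquad
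\gamma_*=\frac{2-\alpha+\beta}{2-\alpha-\beta}\in[1,\infty]\quad\text{if }\alpha+\beta\le2 .
\end{equation}
Since $x\cdot\nabla w/w=\alpha+p'(\log|x|)$, the number $\beta$ measures the average violation of $x\cdot\nabla w\le2w$.

Uniformly parabolic equations with smooth diffusion are null controllable \cite{FI,LR}. The Carleman estimate of \cite{FI} allows any bounded potential and gives the cost $e^{C/T}$; see \cite{FG}. In one dimension, measurable time-independent coefficients suffice \cite{AE}. Carleman estimates for one-dimensional degenerate equations were developed in \cite{ACF,CMV,FM}, under conditions of the type $xw'\le Kw$ with $K<2$. In higher dimensions, Yang, Guo and Zhong \cite{YGZ} proved that \eqref{eq} is null controllable when $w=|x|^\alpha$, $0<\alpha<2$ and $V=0$. They obtain a global Carleman estimate as a limit of estimates for regularized equations.

We determine how far this result, and the Carleman estimate behind it, extend within the class \eqref{w}. The two answers are different. Theorems \ref{upper} and \ref{lower} give the following.
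\begin{enumerate}
\item[(i)] If $V$ is independent of $t$, then \eqref{eq} is null controllable for every weight \eqref{w}, with cost at most $e^{C/T}$ for $T\le1$.
\item[(ii)] If $\alpha+\beta<2$, then \eqref{eq} is null controllable for every bounded $V$, with cost at most $\exp(CT^{-\gamma})$ for $T\le1$ and each $\gamma>\gamma_*$. If also $\beta>0$, there is a small smooth $V$ for which this bound fails for each $\gamma<\gamma_*$.
\item[(iii)] If $\alpha+\beta>2$, there is a smooth time-periodic $V$, arbitrarily small in any given $C^r$ norm, for which \eqref{eq} is not null controllable in any time.
\end{enumerate}
When $\alpha+\beta=2$ we show that, for some $V$, no bound $\exp(CT^{-\gamma})$ holds. We do not decide whether controllability itself can fail in this case.

Case (iii) occurs arbitrarily near the weight of \cite{YGZ}. For any $\alpha\in[0,2)$ and $n\in\N$, take
\begin{equation}\label{example}
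w(x)=|x|^\alpha\exp\Big(\frac{5(2-\alpha)}{n}\sin(n\log|x|)\Big).
\end{equation}
Then $\beta\ge\frac{2-\alpha}{2\pi}\int_{-\pi/2}^{\pi/2}(5\cos s-1)\,ds=(\frac5\pi-\frac12)(2-\alpha)>2-\alpha$, while $e^{-10/n}\le w/|x|^\alpha\le e^{10/n}$. For $\alpha>5/3$ this weight is $C^1$ and strictly increasing in $|x|$. For $\alpha=0$ it gives a uniformly parabolic equation whose scalar diffusion is smooth except at one point. Each of these equations is null controllable when $V=0$, and yet satisfies no Carleman estimate in the sense of Corollary \ref{nocarleman}.

The counterexample uses two families of solutions that decay as $s=\log|x|$ increases. Those oscillating in the angle decay at an almost constant rate in $s$. Those oscillating in time decay at a rate proportional to $|x|/\sqrt w$. We use the second family where $|x|/\sqrt w$ increases and the first where it decreases. The decay rate then keeps every gain and avoids every loss. Our Carleman weight shows that no faster growth of the rate is possible.

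Switching between separated solutions goes back to Pli\'s \cite{Pl}, K.~Miller \cite{KM} and Meshkov \cite{Me}; Meshkov's example was applied to observability in \cite{DZZ}. The closest construction is that of Krymskii, Logunov and Pagano \cite{KLP}, refined in \cite{DJ}. They obtain doubly exponential decay on $\mathbb T^2\times\R$ by designing an anisotropic elliptic matrix. Here the principal part is scalar and prescribed, and time replaces one periodic direction. Real potentials were obtained in \cite{FK} by modifying an approximate solution near its zeros, and Lemma \ref{correction} is an algebraic substitute for that step. For the wave equation, Liao, L\"u and Zhang \cite{LLZ} glue free modes to show that a time-dependent potential can destroy observability. Placing concentrated solutions on scales that accumulate at one point is an idea used in \cite{CZ}. In (i) we use analyticity in time to relax pseudoconvexity, in the spirit of Tataru \cite{Ta}.

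Section \ref{S2} fixes the solution spaces and rewrites the equation on a cylinder. Section \ref{S3} constructs the concentrated approximate solutions. Section \ref{S4} proves the matching Carleman estimate. Section \ref{S5} derives the upper and lower bounds for the observability constant.

\section{Solution spaces}\label{S2}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $B_r=\{|x|<r\}$ and $I_\delta=(-\delta,\delta)$. The relation $X\asymp Y$ means $cX\le Y\le CX$ with positive constants $c,C$.

\subsection{Weak solutions}

Let $H_0^1(\Omega;w)$ be the completion of $C_0^\infty(\Omega)$ for the norm $(\int_\Omega w|\nabla u|^2dx)^{1/2}$. As $w\asymp|x|^\alpha$, this is the space used in \cite{YGZ}, or $H_0^1(\Omega)$ if $\alpha=0$. It embeds compactly in $L^2(\Omega)$, by \cite[Lemma 2.3]{YGZ} or by Rellich's theorem.

\begin{lemma}\label{poincare}
If $u\in H_0^1(\Omega;w)$ vanishes outside $B_r$, then $\|u\|^2\le Cr^{2-\alpha}\int_\Omega w|\nabla u|^2dx$.
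\end{lemma}
\begin{proof}
For test functions, $N\|u\|^2=-2\int u\,x\cdot\nabla u\,dx$. Hence $N\|u\|\le2\||x|\nabla u\|$, and this extends to $H_0^1(\Omega;w)$ by density. Finally, $|x|^2\le Cr^{2-\alpha}w$ in $B_r$.
\end{proof}

Let $\cA=-\Div(w\nabla\,\cdot)$ be the self-adjoint operator with form domain $H_0^1(\Omega;w)$, and put
\[
\cL u=\partial_tu+\Div(w\nabla u)-Vu .
\]
For $F\in L^2(Q)$ and $u_T\in L^2(\Omega)$, the backward problem $\cL u=F$, $u(T)=u_T$ has a unique solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega;w))$. It satisfies
\begin{equation}\label{duhamel}
\sup_{0\le t\le T}\|u(t)\|\le e^{T\|V\|_\infty}\Big(\|u_T\|+\int_0^T\|F(t)\|\,dt\Big).
\end{equation}
For $x\ne0$ and $t<T$, both $\partial_tu$ and $\nabla^2u$ are locally in $L^2$. If $F=0$ and $0<t_2-t_1\le1$, then
\begin{equation}\label{energy}
\sup_{t_1\le t\le t_2}\|u(t)\|^2+\int_{t_1}^{t_2}\!\!\int_\Omega w|\nabla u|^2dx\,dt\le C\|u(t_2)\|^2 .
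\end{equation}
Let $\cC(T,V)\in[0,\infty]$ be the best constant in the inequality
\[
\|u(0)\|\le\cC(T,V)\,\|u\|_{L^2(\omega\times(0,T))}\qquad\text{for all solutions of }\cL u=0 .
\]
By duality, \eqref{eq} is null controllable in time $T$ if and only if $\cC(T,V)<\infty$, and $\cC(T,V)$ is then the control cost. It is nonincreasing in $T$.

\subsection{The equation on the cylinder}

Write $x=e^s\theta$ with $\theta\in\mathbb S^{N-1}$, and define
\[
a=1-\frac\alpha2,\qquad h(s)=as-\frac{p(s)}2,\qquad m=\Big(\frac N2-h'\Big)^2-h'',\qquad\kappa_*=a+\frac\beta2 .
\]
Then $e^h=|x|/\sqrt w\asymp|x|^a$, and $h'$ and $m$ are periodic. The means of $h'$, $(h')_-$ and $(h')_+$ are $a$, $\beta/2$ and $\kappa_*$, respectively. Note that
\begin{equation}\label{dictionary}
2(\kappa_*-2a)=\alpha+\beta-2,\qquad\gamma_*=\frac{\kappa_*}{2a-\kappa_*}.
\end{equation}
We have $\Div(w\nabla u)=e^{-Ns}\partial_s(e^{Ns-2h}u_s)+e^{-2h}\Delta_\theta u$. The substitution $u=e^{h-Ns/2}v$ therefore gives
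\begin{equation}\label{cyl}
\cL u=e^{-h-Ns/2}\big(Pv-e^{2h}Vv\big),\qquad P=e^{2h}\partial_t+\partial_s^2+\Delta_\theta-m,\qquad u^2dx=e^{2h}v^2\,ds\,d\theta .
\end{equation}

\section{Approximate solutions}\label{S3}

We look for approximate solutions of $\cL u=0$ of the form $u=e^{\lambda t}U$, with $\lambda>0$ and $U$ periodic in time. On the cylinder this replaces $P$ by $P_\lambda=P+\lambda e^{2h}$. For functions on the cylinder, $\nabla$ stands for $(\partial_s,\nabla_\theta)$.

Let $Y_\ell$ be the zonal spherical harmonic of degree $\ell\ge1$ that equals $1$ at the pole. Thus $-\Delta_\theta Y_\ell=\mu_\ell Y_\ell$ with $\mu_\ell=\ell(\ell+N-2)$. If
\begin{equation}\label{ode}
g''=(\zeta^2+m)g,
\end{equation}
then each of the following real functions solves $P_\lambda W=0$:
\begin{align*}
&\text{an \emph{angular wave}}&&W=g(s)Y_\ell(\theta),\ g\text{ real},&&\zeta=(\mu_\ell-\lambda e^{2h})^{1/2}>0;\\
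&\text{a \emph{temporal wave}}&&W=\re\big(e^{-i\sigma t}g(s)\big),\ \sigma\in\N,&&\zeta=(i\sigma-\lambda)^{1/2}e^h,\ \re\zeta>0 .
\end{align*}
We call $k=\re\zeta$ the rate of the wave and $\nu=k/(\sqrt\lambda\,e^h)$ its normalized rate. For an angular wave,
\begin{equation}\label{ang}
1+\nu^2=\mu_\ell\lambda^{-1}e^{-2h},\qquad\zeta'/\zeta=k'/k=-h'/\nu^2 .
\end{equation}
For a temporal wave, $\nu$ is constant and
\begin{equation}\label{temp}
\zeta=\sqrt\lambda\,e^h\big(\nu+i\sqrt{1+\nu^2}\big),\qquad\sigma=2\lambda\nu\sqrt{1+\nu^2},\qquad\zeta'/\zeta=k'/k=h' .
\end{equation}

\begin{lemma}\label{riccati}
For each $C_1\ge1$ there is $M_0$ with the following property. Suppose that $|\zeta'|\le C_1|\zeta|$, $|\zeta|\le C_1\re\zeta$ and $\re\zeta\ge M_0$ on a compact interval. Then \eqref{ode} has a solution without zeros on that interval such that $|g'/g+\zeta|\le C_1^2$. It is real if $\zeta$ is real.
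\end{lemma}
\begin{proof}
For $y=g'/g+\zeta$, equation \eqref{ode} reads $y'=2\zeta y-y^2+m+\zeta'$. Solve this backward, with $y=0$ at the right endpoint. At a point where $|y|=C_1^2$,
\[
|y|'\ge2C_1|\zeta|-C_1^4-\|m\|_\infty-C_1|\zeta|>0
\]
if $M_0$ is large. So $|y|$ cannot reach $C_1^2$ as $s$ decreases. Take $g=\exp\int(y-\zeta)$.
\end{proof}

\begin{lemma}\label{zonal}
We have $Y_\ell^2+|\nabla_\theta Y_\ell|^2\ge c\,\ell^{-2(N-2)}$, $\|Y_\ell\|_{L^2}^2\ge c\,\ell^{1-N}$ and $\|Y_\ell\|_{C^r}\le(2\ell)^{C_r}$.
\end{lemma}
\begin{proof}
As a function $y$ of the polar angle $\psi$, $Y_\ell$ solves $y''+(N-2)\cot\psi\,y'+\mu_\ell y=0$. By parity it suffices to consider $\psi\le\pi/2$. The function $H=y^2+y'^2/\mu_\ell$ satisfies $H'=-2(N-2)\cot\psi\,y'^2/\mu_\ell$. Hence $H$ is nonincreasing and $H\sin^{2(N-2)}\psi$ is nondecreasing. The first fact gives $H\le1$, so $y\ge1/2$ for $\psi\le\psi_0=1/(2\sqrt{\mu_\ell})$. The second then gives $H\ge\frac14\sin^{2(N-2)}\psi_0$. This proves both lower bounds. The upper bound follows from $|Y_\ell|\le1$ and elliptic regularity.
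\end{proof}

The next lemma converts an error term into a real potential, even where the solution changes sign.

\begin{lemma}\label{correction}
Let $v$ be smooth and real, with $v^2+|\nabla v|^2>0$. Put
\[
F=P_\lambda v,\qquad b=-\frac{F}{2(v^2+|\nabla v|^2)},\qquad\mathcal D=e^{2h}\partial_t+\partial_s^2+\Delta_\theta .
\]
If $|bv|<1$, then $\tilde v=v+bv^2$ solves $P_\lambda\tilde v=e^{2h}V\tilde v$, where
\begin{equation}\label{Vformula}
V=e^{-2h}\,\frac{bF-2bv+2\nabla b\cdot\nabla v+\mathcal D(bv)}{1+bv}.
\end{equation}
\end{lemma}
\begin{proof}
The product rule gives $P_\lambda(v\cdot bv)=bvF+2b|\nabla v|^2+2v\nabla b\cdot\nabla v+v\mathcal D(bv)$. Add $F$ and use $F+2b|\nabla v|^2=-2bv^2$.
\end{proof}

\begin{theorem}\label{quasi}
Let $\beta>0$, $a<\kappa<\kappa_*$, $\overline B_R\subset\Omega$, $r\in\N$ and $\e_0>0$. There are arbitrarily large $\lambda$ for which one can find $\rho\in(0,R)$ and real functions $U,V$, $2\pi$-periodic in $t$, such that:
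\begin{enumerate}
\item[(a)] $V\in C^\infty(\R^N\times\R)$ is supported in $\{\rho<|x|<R\}$, and $\|V\|_{C^r}\le\e_0$;
\item[(b)] $U\in C^1(\R;D(\cA))$ is supported in $\{|x|<R\}$ and is independent of $t$ in $B_\rho$;
\item[(c)] $\|U(t)\|\ge1$ and $\|(\cL+\lambda)U(t)\|\le\exp(-\lambda^{\kappa/(2a)})$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The construction depends on a large integer $n$. Constants are independent of $n$ and of the index $j$ below. There are five steps.

\emph{Step 1. Switching points.} Fix $\kappa'\in(\kappa,\kappa_*)$. Since $\int_0^L(h')_-=(\kappa_*-a)L$, there are $l\in\N$ and a strictly increasing sequence $(s_j)_{j\in\mathbb Z}$ with the following properties. First, $s_{j+2l}=s_j+L$. Second, $h'<0$ on $[s_j,s_{j+1}]$ for even $j$. Third, the drops $D_j=h(s_j)-h(s_{j+1})$, $j$ even, satisfy $D_0+D_2+\dots+D_{2l-2}>(\kappa'-a)L$. Choose $\e>0$ such that
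\begin{equation}\label{drops}
D_j\ge6\e\quad(j\text{ even}),\qquad\sum_{i=0}^{l-1}(D_{2i}-6\e)\ge(\kappa'-a)L,
\end{equation}
and set $\nu_*=e^{-6\e}\sqrt{D_0}$.

By \eqref{ang} and \eqref{temp}, there is $C_1\ge1$ such that every wave satisfies $|\zeta'/\zeta|\le C_1$ and $|\zeta|\le C_1k$ wherever $\nu\ge\nu_*/2$. Choose $\delta>0$ so small that the intervals $Z_j=[s_j-3\delta,s_j+3\delta]$ are disjoint and
\[
4C_1\delta\le\e,\qquad(1+\nu_*^2)e^{-6\delta\|h'\|_\infty}\ge1+\nu_*^2/4 .
\]
Then $\nu(s_j)\ge\nu_*$ implies $\nu\ge\nu_*/2$ on $Z_j$, for both kinds of waves. Fix an odd index $j_1$ with $s_{j_1+1}+3\delta<\log R$, and put $j_0=-2ln$.

\emph{Step 2. The innermost wave.} Let $\ell=n^2$, $s^+=s_{j_0+1}+3\delta$ and $B=\{|x|<e^{s^+}\}$. Among the functions $G(s)Y_\ell(\theta)$ in $H_0^1(B;w)$, minimize the Rayleigh quotient
\[
\int_{-\infty}^{s^+}(G'^2+\mu_\ell G^2)e^{Ns-2h}ds\Big/\int_{-\infty}^{s^+}G^2e^{Ns}ds .
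\]
By the compact embedding, the minimum $\lambda$ is attained at some $U_0$. Because $w$ is radial, $U_0$ is orthogonal to the other spherical components, both in $L^2$ and in energy. Hence $-\Div(w\nabla U_0)=\lambda U_0$ weakly in all of $B$. By \eqref{cyl}, $U_0=e^{h-Ns/2}W_{j_0}$, where $W_{j_0}=g_{j_0}(s)Y_\ell$ solves $P_\lambda W_{j_0}=0$.

We have $h\le h(s_{j_0})+C$ on $(-\infty,s^+]$. Also $h\ge h(s_{j_0})$ on an interval of fixed length to the left of $s_{j_0}$, where we may place a test function. Therefore
\begin{equation}\label{lambda}
c\mu_\ell\le\lambda e^{2h(s_{j_0})}\le\mu_\ell+C,\qquad\lambda\asymp n^4e^{2anL},\qquad\sqrt\lambda\,e^{h(s)}\ge cn^2\quad(s\ge s_{j_0}).
\end{equation}
For large $n$, \eqref{ang} gives $1+\nu_{j_0}(s_{j_0+1})^2\ge e^{2D_0}\mu_\ell/(\mu_\ell+C)\ge1+D_0$.

So Lemma \ref{riccati} applies on $Z_{j_0+1}$ and gives a positive decreasing solution $g$. Since $g_{j_0}(s^+)=0$, the function $g_{j_0}$ is a nonzero multiple of $g(s)\int_s^{s^+}g^{-2}$. As $g^{-2}$ increases, $|g_{j_0}'/g_{j_0}-g'/g|\le1/(s^+-s)$. Thus
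\begin{equation}\label{logder}
|g_j'/g_j+\zeta_j|\le C
\end{equation}
holds for $j=j_0$ on $[s_{j_0+1}-3\delta,s_{j_0+1}+2\delta]$. Normalize $g_{j_0}(s_{j_0+1})=1$.

\emph{Step 3. The remaining waves.} For $j_0<j\le j_1$ we choose a wave $W_j$ on $[s_j-3\delta,s_{j+1}+3\delta]$, temporal for odd $j$ and angular for even $j$, such that
\begin{equation}\label{match}
e^{-3\e}\le\nu_j(s_j)/\nu_{j-1}(s_j)\le e^{-2\e}.
\end{equation}
This forces $\nu_{j_0+1}\ge e^{3\e}\nu_*$. For even $j>j_0$, \eqref{ang} shows that $\nu_j$ increases on $[s_j,s_{j+1}]$ and that $\nu_j(s_{j+1})\ge e^{D_j}\nu_j(s_j)$. Hence
\begin{equation}\label{gain}
\nu_{j+1}\ge e^{D_j-6\e}\nu_{j-1}\ge\nu_{j-1}.
\end{equation}
By induction, every choice allowed by \eqref{match} has $\nu_j\ge\nu_*$ on $[s_j,s_{j+1}]$.

Such a choice exists. By \eqref{ang}, \eqref{temp} and \eqref{lambda}, the real values of $\sigma$ or $\mu_\ell$ allowed by \eqref{match} include an interval $[A,(1+c)A]$ with $A\ge cn^4$. For large $n$, this interval contains a number of the form $\ell(\ell+N-2)$, and in particular an integer.

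We take $g_j$ from Lemma \ref{riccati}, so that \eqref{logder} holds, and normalize $|g_j(s_j)|=|g_{j-1}(s_j)|$. Each $|g_j|$ decreases, so $|g_j(s_j)|\le1$. There are at least $n-C$ periods between $s_{j_0}$ and $s_{j_1}$. By \eqref{drops}, \eqref{lambda} and \eqref{gain},
\begin{equation}\label{final}
K_*:=k_{j_1}(s_{j_1})\ge c\,e^{(\kappa'-a)nL}\sqrt\lambda\ge c\,e^{\kappa'nL}.
\end{equation}

\emph{Step 4. Gluing.} Let $\chi_j(s)$ be cutoffs with uniformly bounded derivatives, equal to $1$ near $[s_j-\delta,s_{j+1}+\delta]$ and supported in $(s_j-2\delta,s_{j+1}+2\delta)$. For $j=j_0$, replace the left endpoints by $-\infty$. Put $v=\sum_{j=j_0}^{j_1}\chi_jW_j$. Then $F=P_\lambda v$ is supported in the strips
\[
\Sigma_j^\pm=\{\delta<\pm(s-s_j)<2\delta\},\qquad j_0<j\le j_1,
\]
and in the last strip $\Sigma_{j_1+1}^+$.

Fix $j_0<j\le j_1$ and let $K=k_{j-1}(s_j)\ge cn^2$. For $|s-s_j|\le2\delta$, \eqref{match} and $4C_1\delta\le\e$ give $k_j\asymp k_{j-1}\asymp K$ and $k_j\le e^{-\e}k_{j-1}$. By \eqref{logder}, $(\log|g_j/g_{j-1}|)'\ge cK$ there. Consequently
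\begin{equation}\label{dominance}
|g_j|\le e^{-cK}|g_{j-1}|\ \text{ on }\Sigma_j^-,\qquad|g_{j-1}|\le e^{-cK}|g_j|\ \text{ on }\Sigma_j^+ .
\end{equation}
In each strip, only the smaller wave is being cut off. Let $W$ be the larger wave and $g$ its profile.

The degree of the angular wave is at most $CK$. Also $\lambda+\sigma\le CK^2e^{-2h}$ and $e^{-h}+e^{-s}\le e^{Cn}\le e^{C\sqrt K}$. Using \eqref{ode}, \eqref{logder}, \eqref{dominance} and Lemma \ref{zonal}, we obtain, for derivatives of any order $i$ in $(s,\theta,t)$,
\begin{equation}\label{tame}
|\partial^iv|\le e^{C_i\sqrt K}|g|,\qquad|\partial^i(v-W)|+|\partial^iF|\le e^{C_i\sqrt K-cK}|g| .
\end{equation}

Next, $W^2+|\nabla W|^2\ge e^{-C\sqrt K}|g|^2$. For an angular wave this follows from Lemma \ref{zonal}. For a temporal wave, let $W^*=\im(e^{-i\sigma t}g)$. Then $W_s=\re(g'/g)W-\im(g'/g)W^*$. By \eqref{temp} and \eqref{logder}, $|\im(g'/g)|\ge\max\{1,\frac12|\re(g'/g)|\}$. So $|W^*|\le|W_s|+2|W|$, and the claim follows from $W^2+W^{*2}=|g|^2$. By \eqref{tame}, the same kind of lower bound holds for $v^2+|\nabla v|^2$.

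The function $b$ of Lemma \ref{correction} therefore satisfies $|\partial^ib|\le e^{C_i\sqrt K-cK}/|g|$. In particular, $|bv|\le1/2$ for large $n$. The potential \eqref{Vformula} and its derivatives up to order $r$ are bounded by $e^{C_r\sqrt K-cK}$. This remains true in the variables $(x,t)$, since each $x$-derivative costs only a factor $Ce^{-s}$.

Both $b$ and $V$ vanish near the edges of the strip. We make this correction in every $\Sigma_j^\pm$ with $j_0<j\le j_1$, and set $\tilde v=v$, $V=0$ elsewhere. As $K\ge cn^2$, (a) holds for large $n$, with $\log\rho=s_{j_0+1}-2\delta$.

\emph{Step 5. The remainder.} The function $U=e^{h-Ns/2}\tilde v$ equals $U_0$ in $B_\rho$, is smooth for $x\neq0$, and is supported in $B_R$. This gives (b). Since $g_{j_0}\ge1$ on $[s_{j_0+1}-3\delta,s_{j_0+1}-2\delta]$, \eqref{cyl} and Lemma \ref{zonal} give $\|U(t)\|\ge e^{-Cn}$. The remainder $(\cL+\lambda)U$ is supported in the fixed strip $\Sigma_{j_1+1}^+$, where it is bounded by $CK_*e^{-cK_*}$. By \eqref{lambda} and \eqref{final}, both $n$ and $\lambda^{\kappa/(2a)}$ are $o(K_*)$. Multiplying $U$ by $e^{Cn}$ gives (c) for large $n$.
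\end{proof}

\section{Carleman estimate}\label{S4}

We choose a smooth $L$-periodic function $q$, with mean $\kappa\in[a,2a)$, and a number $\e>0$, in one of two ways.
\begin{enumerate}
\item[(A)] If $V$ is independent of $t$, take $q\equiv\kappa=\e=a$ and set $\iota=1$.
\item[(B)] If $\alpha+\beta<2$, take any $\kappa\in(\kappa_*,2a)$. Choose $q$ and $\e$ with $q\ge(h')_++\e$, and set $\iota=0$.
\end{enumerate}
In both cases $q\ge\e$. Put $\gamma=\kappa/(2a-\kappa)\ge1$. Define $\eta$ on $(-\infty,0]$ by
\[
\eta''=q\eta',\qquad\eta(-\infty)=0,\qquad\eta(0)=\tfrac1{64}.
\]
Then $\eta\asymp\eta'\asymp e^{\kappa s}$. For $\tau\ge1$ and $0<\delta\le1/2$, let
\[
\Phi(s,t)=\tau\eta(s)-\tau t^2/\delta^2,\qquad k(s)=\tau\eta'(s).
\]
Constants in this section are independent of $\tau$ and $\delta$, and depend on $V$ only through $\|V\|_\infty$.

\subsection{Carleman estimate on an annulus}

Let $M$ be a large constant. Let $\mathcal O\subset B_1$ be an open annulus centered at $0$ in which
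\begin{equation}\label{cond}
k\ge M,\qquad\frac{\tau e^{2h}}{\delta k^2}\le\frac1M .
\end{equation}
Take a real $u\in C_0^\infty(\mathcal O\times I_\delta)$, define $v$ as in \eqref{cyl}, and put $z=e^\Phi v$. Set
\[
P_1z=e^{2h}z_t-2kz_s-(3q-2h'-\e)kz,\qquad P_2z=z_{ss}+\Delta_\theta z+Gz,\qquad G=k^2-e^{2h}\Phi_t .
\]
Since $k'=qk$, the function $F=e^\Phi(Pv-e^{2h}Vv)$ satisfies
\begin{equation}\label{split}
|P_1z+P_2z-F|\le Ck|z| .
\end{equation}

\subsubsection{Computations}

Until Theorem \ref{carleman}, integrals are taken with respect to $ds\,d\theta\,dt$. Let $\xi=e^{-2h}k$ and $b=(3q-2h'-\e)\xi$, so that $e^{-2h}P_1z=z_t-2\xi z_s-bz$. Integration by parts gives
\begin{align*}
\iint z_tP_2z&=\frac12\iint e^{2h}\Phi_{tt}z^2,\\
-2\iint\xi z_sP_2z&=\iint\Big[\xi'\big(z_s^2-|\nabla_\theta z|^2\big)+(\xi G)_sz^2\Big],\\
-\iint bzP_2z&=\iint\Big[b\big(z_s^2+|\nabla_\theta z|^2\big)-\big(bG+\tfrac12b''\big)z^2\Big].
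\end{align*}
We have $\xi'=(q-2h')\xi$ and $G_s=2qk^2-2h'e^{2h}\Phi_t$. Adding the three identities yields
\begin{equation}\label{identity}
\iint e^{-2h}P_1zP_2z=\iint\xi\Big[(4q-4h'-\e)z_s^2+(2q-\e)|\nabla_\theta z|^2+(\e k^2+\mathcal R)z^2\Big],
\end{equation}
where
\[
\mathcal R=(2q-2h'-\e)e^{2h}\Phi_t+\frac{e^{4h}\Phi_{tt}}{2k}-\frac{b''}{2\xi}.
\]

\subsubsection{Estimations}

By \eqref{cond} and $k\le C\tau$,
\[
e^{2h}|\Phi_t|\le\frac{2k^2}M,\qquad e^{4h}|\Phi_{tt}|\le\frac{2k^4}{M^2\tau}\le\frac{Ck^3}{M^2}.
\]
Also $|b''|\le C\xi$. Hence $|\mathcal R|\le Ck^2/M$. From \eqref{split},
\[
\iint e^{-2h}\big(|P_1z|^2+2P_1zP_2z\big)\le2\iint e^{-2h}F^2+\frac CM\iint\xi k^2z^2 .
\]
For large $M$, this and \eqref{identity} give
\begin{equation}\label{almost}
\iint e^{-2h}\big(|P_1z|^2+\e k^3z^2\big)+2\iint(4q-4h'-\e)\xi z_s^2\le2\iint e^{-2h}F^2 .
\end{equation}
In case (B), the second integral is nonnegative. In case (A), it is at least $-C\iint\xi z_s^2$. The definition of $P_1$ gives
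\[
\xi z_s^2\le Ce^{-2h}\big(k^{-1}|P_1z|^2+kz^2\big)+Ce^{2h}k^{-1}z_t^2 .
\]
The first two terms are absorbed in \eqref{almost}, because $k\ge M$. Returning to $u$ by \eqref{cyl} and using density, we arrive at the following estimate.

\begin{theorem}\label{carleman}
In cases (A) and (B) there are constants $M$ and $C$ such that, under \eqref{cond},
\[
\iint k^3e^{-4h}e^{2\Phi}u^2\,dx\,dt\le C\iint e^{2\Phi}|\cL u|^2\,dx\,dt+C\iota\iint k^{-1}\big|\partial_t(e^\Phi u)\big|^2dx\,dt
\]
for every $u$ compactly supported in $\mathcal O\times I_\delta$ with $u,\partial_tu,\nabla^2u\in L^2$.
\end{theorem}

\subsection{Estimate up to the degenerate point}

From now on, fix $R\le1/8$ with $\overline B_{8R}\subset\Omega\setminus\overline\omega$, and let $S=\overline B_{7R}\setminus B_{4R}$. Let $u$ solve $\cL u=0$ on $\Omega\times I_\delta$, and put $E=\|u(\delta)\|$. Assume $\tau\ge C_*\delta^{-\gamma}$, where the large constant $C_*$ is chosen last. In particular $1/\delta\le\tau$. We write $\cE$ for any quantity bounded by $C\tau^Ce^{-\tau/8}E^2$. Integrals are now taken with respect to $dx\,dt$.

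Take $\chi\in C_0^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$, and set
\[
y=\chi(t/\delta)e^{-\tau t^2/\delta^2}u .
\]
Then $\cL y+2\tau t\delta^{-2}y=F_0$, where $F_0=\delta^{-1}\chi'(t/\delta)e^{-\tau t^2/\delta^2}u$. By \eqref{energy}, $\iint F_0^2\le\cE$. For a cutoff $0\le\psi(x)\le1$, testing the equation with $\psi^2y$ gives
\begin{equation}\label{cacc}
\iint w|\nabla(\psi y)|^2\le\iint w|\nabla\psi|^2y^2+\frac{C\tau}\delta\iint\psi^2y^2+\cE .
\end{equation}

\begin{lemma}\label{band}
In case (A), every bounded function $\varrho(x)\ge0$ satisfies
\[
\iint\varrho\,y_t^2\le\frac{\tau^2}{\delta^2}\iint\varrho\,y^2+\|\varrho\|_\infty\,\cE .
\]
\end{lemma}
\begin{proof}
Rescale time by $\delta$, so that $u(t)=e^{-\delta(1-t)(\cA+V)}u(1)$. This is holomorphic for $|\re t|<1$, with norm at most $CE$. By Cauchy's estimates, $\|y''(t)\|\le C\tau^2|e^{-\tau t^2}|E$ on the real line. The same bound holds in the square $|\re t|,|\im t|\le1/4$, to which $y''$ extends holomorphically.

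Let $\sigma\ge\tau$. In $\int e^{-i\sigma t}y''(t)\,dt$, replace $[-\frac14,\frac14]$ by the other three sides of the lower half of the square. On the new path, with $t=t_1-it_2$,
\[
|e^{-i\sigma t-\tau t^2}|\le e^{-\tau(t_1^2+t_2-t_2^2)}\le e^{-\tau/16}.
\]
The case $\sigma\le-\tau$ is symmetric. Thus the Fourier transform satisfies $\sigma^2\|\hat y(\sigma)\|\le C\tau^2e^{-\tau/16}E$ for $|\sigma|\ge\tau$. Apply Plancherel's theorem, splitting the integral at $|\sigma|=\tau$, and undo the rescaling.
\end{proof}

Define $r_1,r_2$ by $\tau r_i^\kappa=M_i$. Since $k\asymp\tau|x|^\kappa$, we can fix $M_1\ge1$ so that $k\ge M$ for $r_1\le|x|\le1$. The constant $M_2\ge2^\kappa M_1$ is chosen below. As $\kappa\ge a$,
\begin{equation}\label{small}
\sup_{r_1\le|x|\le1}\frac{\tau e^{2h}}{\delta k^2}\le\frac{Cr_1^{2a-2\kappa}}{\delta\tau}\le\frac{C\tau^{-1/\gamma}}\delta,\qquad
\frac{\tau r_2^{2a}}\delta=M_2^{2a/\kappa}\,\frac{\tau^{-1/\gamma}}\delta .
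\end{equation}
For large $C_*$, both quantities are as small as we wish, and $2r_2\le R$. In particular \eqref{cond} holds in $\mathcal O=\{r_1<|x|<1\}$.

Let $X=\iint_{r_2<|x|<2r_2}y^2$. Use \eqref{cacc} with $\psi=1$ on $B_{r_2}$, $\psi=0$ outside $B_{2r_2}$ and $|\nabla\psi|\le C/r_2$. By Lemma \ref{poincare} and \eqref{small}, the middle term is absorbed. We get
\begin{equation}\label{core}
\iint_{|x|<r_2}\big(y^2+r_2^{2a}w|\nabla y|^2\big)\le CX+\cE,
\end{equation}
with $C$ independent of $M_2$.

Next, let $\psi$ be a radial cutoff supported in $\{r_1<|x|<6R\}$ and equal to $1$ for $2r_1\le|x|\le5R$, with $|\nabla^i\psi|\le C|x|^{-i}$ for $i\le2$. Apply Theorem \ref{carleman} to $\psi\chi(t/\delta)u$. The left side is
\[
J=\iint k^3e^{-4h}e^{2\tau\eta}\psi^2y^2\ge c\,r_2^{-4a}e^{cM_2}X .
\]
On the right side,
\[
e^\Phi\cL(\psi\chi u)=e^{\tau\eta}\big(\psi F_0+2w\nabla\psi\cdot\nabla y+y\Div(w\nabla\psi)\big),\qquad e^{2\tau\eta}\le e^{\tau/32}.
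\]
The term with $F_0$ contributes $e^{\tau/32}\cE$. Three contributions remain.

\textbf{1) The inner cutoff.} For $r_1<|x|<2r_1$ we have $e^{\tau\eta}\le C$. By \eqref{core}, the terms with derivatives of $\psi$ contribute at most
\[
Cr_1^{-4a}\iint_{|x|<r_2}\big(y^2+r_1^{2a}w|\nabla y|^2\big)\le Cr_1^{-4a}X+\cE\le CM_2^{4a/\kappa}e^{-cM_2}J+\cE .
\]
We fix $M_2$ so large that this is at most $J/4+\cE$.

\textbf{2) The outer cutoff.} For $5R<|x|<6R$, use \eqref{cacc} with a cutoff supported in $S$. The contribution is at most $e^{\tau/32}\big(C\tau^2\|u\|_{L^2(S\times I_\delta)}^2+\cE\big)$.

\textbf{3) The time derivative, in case (A).} Apply Lemma \ref{band} with $\varrho=k^{-1}e^{2\tau\eta}\psi^2$. By \eqref{small}, the contribution is at most $J/4+e^{\tau/32}\cE$ for large $C_*$.

Altogether, $J\le e^{\tau/32}\big(C\tau^2\|u\|_{L^2(S\times I_\delta)}^2+\cE\big)$. By \eqref{core}, $\iint_{|x|<4R}y^2\le CJ+\cE$. Finally, $u^2\le e^{\tau/32}y^2$ for $|t|\le\delta/8$. Hence
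\[
\|u\|_{L^2(B_{4R}\times I_{\delta/8})}^2\le C\tau^C\big(e^{\tau/16}\|u\|_{L^2(S\times I_\delta)}^2+e^{-\tau/16}E^2\big).
\]
Replacing $\tau$ by $64\tau$ proves the next theorem.

\begin{theorem}\label{inner}
In cases (A) and (B) there is $C$ such that, for $0<\delta\le1/2$ and $\tau\ge C\delta^{-\gamma}$, every solution of $\cL u=0$ on $\Omega\times I_\delta$ satisfies
\[
\|u\|_{L^2(B_{4R}\times I_{\delta/8})}\le e^{C\tau}\|u\|_{L^2(S\times I_\delta)}+e^{-\tau}\|u(\delta)\| .
\]
\end{theorem}

\section{Observability inequality}\label{S5}

\subsection{Upper bounds}

The set $D=\Omega\setminus\overline B_R$ is connected, and $w$ is smooth and positive on $\overline D$. We use the Fursikov--Imanuvilov estimate \cite{FI} on $D$; see \cite{FG,GT} for its dependence on the length of the time interval. It reads as follows. There are a constant $C$ and a function $\varrho\in C^2(\overline D)$, with $0<\varrho<1$ in $D$ and $\varrho=1$ on $\partial D$, such that
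\begin{equation}\label{FIest}
\iint_{D\times I_\delta}(\tau\Theta)^3e^{-2\tau\Theta\varrho}y^2\le C\iint_{D\times I_\delta}e^{-2\tau\Theta\varrho}|\cL y|^2+C\iint_{\omega\times I_\delta}(\tau\Theta)^3e^{-2\tau\Theta\varrho}y^2 .
\end{equation}
Here $\Theta=(1-t^2/\delta^2)^{-1}$, $0<\delta\le1/2$, $\tau\ge C/\delta$, and $y$ is any finite-energy function that vanishes on $\partial D$ and has $\cL y\in L^2$.

Write $\max_S\varrho=1-3c_0$, so that $c_0>0$. Choose $R'\in(R,2R)$ with $\varrho\ge1-c_0$ on $B_{R'}\setminus B_R$. Choose $c_1\in(0,1)$ with $(1-3c_0)/(1-c_1^2)\le1-2c_0$. Let $\cL u=0$, and take $y=\psi u$, where $\psi=0$ near $\overline B_R$ and $\psi=1$ outside $B_{R'}$. By \eqref{FIest} and \eqref{energy},
\[
e^{-2\tau(1-2c_0)}\|u\|^2_{L^2(S\times I_{c_1\delta})}\le Ce^{-2\tau(1-c_0)}\|u(\delta)\|^2+C\|u\|^2_{L^2(\omega\times I_\delta)} .
\]
After rescaling $\tau$, this becomes
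\begin{equation}\label{outer1}
\|u\|_{L^2(S\times I_{c_1\delta})}\le e^{C\tau}\|u\|_{L^2(\omega\times I_\delta)}+e^{-\tau}\|u(\delta)\|,\qquad\tau\ge C/\delta .
\end{equation}
Now apply \eqref{FIest} to the same $y$ on $I_{c_1\delta/16}$, with $\tau=C/\delta$. Caccioppoli's inequality bounds the $L^2$ norm of $\cL y$ there by $C\delta^{-1/2}\|u\|_{L^2(B_{4R}\times I_{c_1\delta/8})}$. With \eqref{energy}, we obtain
\begin{equation}\label{outer2}
\|u(-\delta)\|\le e^{C/\delta}\big(\|u\|_{L^2(\omega\times I_\delta)}+\|u\|_{L^2(B_{4R}\times I_{c_1\delta/8})}\big).
\end{equation}
Insert Theorem \ref{inner}, applied on $I_{c_1\delta}$, into \eqref{outer2}. Then insert \eqref{outer1}, with $\tau$ replaced by a large multiple of $\tau$. Since $\gamma\ge1$, there is $C_0$ such that
\begin{equation}\label{step}
\|u(-\delta)\|^2\le e^{C_0\tau}\|u\|_{L^2(\omega\times I_\delta)}^2+e^{-\tau}\|u(\delta)\|^2,\qquad\tau\ge C_0\delta^{-\gamma}.
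\end{equation}
The constant $C_0$ is unchanged by translations in time.

We conclude with the telescoping argument of \cite{LM}. Let $T\le1$, and define $d\in(0,1)$ by $d^{-\gamma}=1+1/C_0$. Put $t_j=T(1-d^j)$ and $\tau_j=C_0\big((t_{j+1}-t_j)/2\big)^{-\gamma}$. Then $C_0\tau_{j+1}=(C_0+1)\tau_j$, so \eqref{step} gives
\[
e^{-C_0\tau_j}\|u(t_j)\|^2-e^{-C_0\tau_{j+1}}\|u(t_{j+1})\|^2\le\|u\|_{L^2(\omega\times(t_j,t_{j+1}))}^2 .
\]
Summing over $j\ge0$ yields $\cC(T,V)\le\exp(CT^{-\gamma})$. In case (A), $\gamma=1$. In case (B), by \eqref{dictionary}, $\gamma$ can be any number greater than $\gamma_*$. We have proved the following.

\begin{theorem}\label{upper}
Let $w$ be as in \eqref{w}, let $V$ be real and bounded, and let $0<T\le1$.
\begin{enumerate}
\item[(a)] If $V$ is independent of $t$, then $\cC(T,V)\le e^{C/T}$.
\item[(b)] If $\alpha+\beta<2$ and $\gamma>\gamma_*$, then $\cC(T,V)\le\exp(CT^{-\gamma})$.
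\end{enumerate}
The constants depend only on $w$, $\Omega$, $\omega$, $\|V\|_\infty$ and, in (b), on $\gamma$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
Let $w$ be as in \eqref{w}, with $\beta>0$. Let $\overline B_{R_1}\subset\Omega$, $r\in\N$ and $0<\e_0\le1$. There is a real $V\in C^\infty(\R^N\times\R)$, $2\pi$-periodic in $t$, supported in $\{|x|<R_1\}$ and with $\|V\|_{C^r}\le\e_0$, such that the following holds for every $\omega$ with $\dist(0,\omega)>0$.
\begin{enumerate}
\item[(a)] If $\alpha+\beta>2$, then $\cC(T,V)=\infty$ for every $T>0$.
\item[(b)] If $\alpha+\beta\le2$, then
\[
\limsup_{T\to0}\frac{\log\log\cC(T,V)}{\log(1/T)}=\gamma_* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. The potential.} Take $a<\kappa_i<\kappa_*$ with $\kappa_i\to\kappa_*$, and put $d_i=\kappa_i/(2a)$. Given $R_i$, apply Theorem \ref{quasi} with the data $\kappa_i$, $R_i$, $r+i$ and $2^{-i}\e_0$. This gives $\lambda_i,\rho_i,U_i,V_i$. We require $\lambda_i\ge i$, and also $\lambda_i^{1-d_i}\ge i$ if $d_i<1$. Since $U_i$ is independent of $t$ in $B_{\rho_i}$, we can choose $R_{i+1}\le\rho_i/2$ such that
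\[
\|U_i(t)\|_{L^2(B_{R_{i+1}})}\le\exp(-\lambda_i^{d_i})\qquad\text{for all }t .
\]
The series $V=\sum_{i\ge1}V_i$ converges with all its derivatives, and $\|V\|_{C^r}\le\e_0$. For $j<i$ we have $V_jU_i=0$. The sum $\sum_{j>i}V_j$ is supported in $B_{R_{i+1}}$ and bounded by $1$. So the operator $\cL$ with the full potential $V$ satisfies
\[
\|(\cL+\lambda_i)U_i(t)\|\le2\exp(-\lambda_i^{d_i})\qquad\text{for all }t\text{ and }i .
\]

\emph{Step 2. Testing observability.} Let $\cL u_i=0$ and $u_i(T)=U_i(T)$. By \eqref{duhamel},
\[
\|u_i(t)-e^{\lambda_i(t-T)}U_i(t)\|\le E_i:=2Te^T\exp(-\lambda_i^{d_i}),\qquad0\le t\le T .
\]
Hence $\|u_i(0)\|\ge e^{-\lambda_iT}-E_i$. Once $R_i<\dist(0,\omega)$, we also have $\|u_i\|_{L^2(\omega\times(0,T))}\le\sqrt T E_i$. For these $i$ and every $T>0$,
\begin{equation}\label{lowerbound}
1+\sqrt T\,\cC(T,V)\ge\frac{e^{-T}}{2T}\exp\big(\lambda_i^{d_i}-\lambda_iT\big).
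\end{equation}
If $\alpha+\beta>2$, then $\lim d_i>1$ by \eqref{dictionary}. Letting $i\to\infty$ proves (a).

If $\alpha+\beta\le2$, then $d_i<1$. Take $T_i=\frac12\lambda_i^{d_i-1}$, which tends to $0$. For large $i$, \eqref{lowerbound} gives
\[
\log\cC(T_i,V)\ge\tfrac12\lambda_i^{d_i}=\tfrac12(2T_i)^{-d_i/(1-d_i)} .
\]
By \eqref{dictionary}, $d_i/(1-d_i)\to\gamma_*$. So the upper limit in (b) is at least $\gamma_*$. When $\gamma_*<\infty$, the opposite inequality follows from Theorem \ref{upper}(b).
\end{proof}

By duality, the two theorems give the controllability statements of the introduction.

\begin{corollary}
If $V$ is independent of $t$, or if $\alpha+\beta<2$, then \eqref{eq} is null controllable in every time. If $\alpha+\beta>2$ and $V$ is the potential of Theorem \ref{lower}, then \eqref{eq} is not null controllable in any time.
\end{corollary}

Once its parameters are fixed, a global Carleman estimate that controls the weighted $L^2$ norm gives an inequality of the form \eqref{anyweight} below. For $w=|x|^\alpha$, $0<\alpha<2$, such an inequality follows from \cite[Theorem 4.2]{YGZ} and Hardy's inequality. For the weights \eqref{example}, no choice of Carleman weight can give it.

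\begin{corollary}\label{nocarleman}
Let $\alpha+\beta>2$ and $T>0$. Let $\varrho\in L^\infty(Q)$ be nonnegative, and bounded below by a positive constant on $\Omega\times(t_1,t_2)$ for some $0\le t_1<t_2\le T$. Then there is no constant $C$ such that
\begin{equation}\label{anyweight}
\iint_Q\varrho\,u^2\,dx\,dt\le C\iint_Q\varrho\,F^2\,dx\,dt+C\iint_{\omega\times(0,T)}u^2\,dx\,dt
\end{equation}
for all $F\in L^2(Q)$ and all solutions of $\partial_tu+\Div(w\nabla u)=F$.
\end{corollary}
\begin{proof}
Suppose that \eqref{anyweight} holds. Take $V$ from Theorem \ref{lower} with $C\|V\|_\infty^2\le1/2$, and apply \eqref{anyweight} to solutions of $\cL u=0$, for which $F=Vu$. The first term on the right is absorbed. With \eqref{duhamel}, this gives $\cC(T,V)<\infty$, contrary to Theorem \ref{lower}(a).
\end{proof}

\end{document}
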